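\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Lee--Yang zeros of 0-1 integer programs\\ and the error of the large $W$ limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the partition function of the 0-1 solutions of an integer system $Ax=b$ in complex fields $h+\ii\theta$, and the saddle-point approximation behind the large $W$ limit of the knapsack problem. We prove a Lee--Yang theorem for every such system. There are no zeros when $|\theta\cdot g|\le\pi/2$ for all edge vectors $g$ of the convex hull of the solutions, and the phases of zeros come arbitrarily close to $\theta$ if some $|\theta\cdot g|$ equals $\pi$. The longest edge therefore determines the zero-free sector up to a factor of two. For a nondegenerate instance replicated many times, $\pi/2$ improves to $\pi$, with circuits in place of edges. We then bound the error of the saddle-point occupancies at every temperature. For a knapsack with integer weights at most $\Delta$ and a prescribed total weight, the errors of all the items add up to at most $4\Delta$, however many items there are. With a weight limit instead, they add up to at most $8L$, where $L=\Delta+1/(1-z_0)$ and $z_0$ is the saddle point, and no zero lies within $1/(100L)$ of the given fields. Neither term of $L$ can be dropped. For $m$ equality constraints, the total error is bounded in terms of $m$ and the largest entry of $A$ alone.
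\end{abstract}

\tableofcontents

\section{Introduction}

An instance of the 0-1 Knapsack Problem (KP) consists of $N$ items with integer weights $1\le w_j\le\Delta$ and values $v_j$, together with a weight limit $W>0$. One looks for the most valuable $x\in\{0,1\}^N$ with $w\cdot x\le W$. At temperature $T$, each admissible $x$ receives the Boltzmann weight $e^{h\cdot x}$, where $h=v/T$ is the vector of fields. Williams \cite{Wil} wrote the resulting partition function as a contour integral and evaluated it by steepest descent. The saddle point $z_0\in(0,1)$ and the predicted occupancy $p_j$ of item $j$ are determined by
\begin{equation}\label{eq:saddle}
p_j=\frac{z_0^{w_j}e^{h_j}}{1+z_0^{w_j}e^{h_j}},\qquad W=\frac{z_0}{1-z_0}+\sum_j w_jp_j .
\end{equation}
As $T\to0$, the exact partition function turns into the dynamic program and \eqref{eq:saddle} turns into the greedy rule. Williams concluded that the second is the large $W$ limit of the first. He asked for error estimates, and for a general theorem covering other constrained problems.

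The difficulty is that steepest descent is not uniform in $T$. In a cold system most items are frozen, and the weights of the others may share a divisor. Other points of the contour then compete with $z_0$. Their contributions can cancel, which produces zeros of the partition function, and they can change an occupancy by an amount of order one.

In this work we control both effects, with no assumption on the values or the temperature.
\begin{itemize}
\item For every system of linear equations in 0-1 variables, the widest zero-free sector around the positive fugacities has half-angle between $\pi/(2\ell)$ and $\pi/\ell$, where $\ell$ is the Hamming length of the longest edge of the solution polytope (Theorem~\ref{thm:LY}). For a fixed nondegenerate instance replicated many times, steepest descent is valid as long as every circuit has phase less than $\pi$ in absolute value (Theorem~\ref{thm:limit}).
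\item For the KP, the errors of the saddle-point occupancies add up to at most $4\Delta$ if the total weight is prescribed (Theorem~\ref{thm:eq}). Under a weight limit, the single quantity $\Delta+1/(1-z_0)$ controls both the total error and the distance to the nearest zero (Theorem~\ref{thm:ineq}).
\item For $m$ equality constraints, the total error is bounded independently of $N$, of the right-hand side and of the fields (Theorem~\ref{thm:general}). For equality constraints, this is a theorem of the kind proposed in \cite{Wil}.
\end{itemize}

Zero-free regions that contain all real fields go back to Lee and Yang \cite{LY} for ferromagnets and to Heilmann and Lieb \cite{HL} for matchings. There are extensions to degree-constrained subgraphs \cite{Wag} and to independent sets \cite{CS,Ben}. The work closest to ours is that of Alimohammadi, Anari, Shiragur and Vuong \cite{AASV}, who call the property sector-stability. They prove it for several families, including real-stable polynomials restricted by a bounded number of cardinality constraints, and they observe that it forces short edges. Theorem~\ref{thm:LY} is the converse for solution sets of linear equations. Earlier results on general linear systems concern small fugacities in sparse systems \cite{BR} or softened constraints \cite{Bar}, and Shao and Shi \cite{SS} have recently derived zero-freeness from couplings in graphical models. We know of no earlier zero-free sector for the KP with general weights that is independent of $N$.

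At $T=0$, occupancy bounds are the proximity theorems of integer programming \cite{CGST,EW}. At $T>0$, they are statements about equivalence of ensembles. Precise estimates for unit weights go back to Darroch \cite{Dar} and H\'ajek \cite{Haj}. For general weights, the estimates we know \cite{AT,BH,Fun} rest on local limit theorems, whose hypotheses fail as items freeze. Recent algorithms for counting knapsack solutions \cite{CMMZ} use a tilt of the form \eqref{eq:saddle}, but they compute a correction to it.

In Section~\ref{sec:replica} we derive two identities for a pair of replicas. In Section~\ref{sec:zeros} we use one of them to locate the zeros, and then pass to the large $W$ limit. In Section~\ref{sec:KP} we bound the error for the KP and test the bounds on explicit instances. In Section~\ref{sec:general} we treat several constraints. We end with the questions that remain. Three elementary lemmas are proved in the Appendix.

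\section{Partition Function for Two Replicas}\label{sec:replica}

Let $A$ be an $m\times N$ integer matrix with columns $a_1,\dots,a_N$. We set
\[
F_b=\{x\in\{0,1\}^N: Ax=b\},\qquad Z_b(\zeta)=\sum_{x\in F_b}e^{\zeta\cdot x},
\]
and call $b$ \emph{feasible} if $F_b\ne\emptyset$. Throughout, $\zeta=h+\ii\theta$ with $h,\theta\in\R^N$. The Gibbs measure is $\mu_b(x)=e^{h\cdot x}/Z_b(h)$, and its mean, the vector of exact occupancies, is $q(b)$.

A \emph{part} of $u\in\{-1,0,1\}^N$ is a vector obtained by replacing some entries of $u$ with zeros. We call $u$ \emph{reduced} if no nonzero part of it lies in $\ker A$. A \emph{move} is a nonzero $g\in\{-1,0,1\}^N\cap\ker A$ with no other nonzero part in $\ker A$. A \emph{circuit} of a matrix is a nonzero integer kernel vector with minimal support and coprime entries. Every real kernel vector $n$ is a positive combination of circuits $c$ whose nonzero entries satisfy $\sgn c_j=\sgn n_j$, and the number of circuits needed is at most the number of columns \cite{Roc}. We call this a \emph{conformal decomposition}.

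Our plan is to draw two independent replicas and describe their difference. Conditioning replicas on their sum is the idea behind the switching lemma \cite{GHS} and behind folding \cite{BG}, which Gandolfi \cite{Gan} has iterated. Leake and Mohammadi Yekta \cite{LM} combine a pair decomposition with induction for unimodular systems. The description we aim for is modeled on the cube-spanned walls of Kaibel \cite{Kai} and the windable functions of McQuillan \cite{McQ}.

For a set $D$ of items, let $\Phi(D,t)$ be the set of $x\in\{0,1\}^D$ with $\sum_{j\in D}x_ja_j=t$. A set $B\subseteq D$ is \emph{flippable} at $x$ if $\sum_{j\in B}(2x_j-1)a_j=0$, that is, if complementing $x$ on $B$ keeps it in $\Phi(D,t)$. Take disjoint minimal nonempty flippable sets $B_1,\dots,B_k$ such that the remainder $D\setminus\bigcup_lB_l$ contains no nonempty flippable set. The $2^k$ points obtained from $x$ by flipping any of the $B_l$ form a \emph{cube}. The same sets $B_l$ describe the cube from each of its points.

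\begin{lemma}\label{lem:cube}
The uniform distribution on a nonempty $\Phi(D,t)$ is a mixture of uniform distributions on cubes.
\end{lemma}

\begin{proof}
We use induction on $|D|$. Write $\Phi=\Phi(D,t)$, and let $\bar x$ be the complement of $x$ on $D$. Consider the pairs $(x,x')\in\Phi^2$ with $x'\notin\{x,\bar x\}$. If there are none, then no nonempty proper subset of $D$ is flippable, and $\Phi$ is itself a cube with $k\le1$.

Otherwise choose such a pair uniformly. We have $\bar x\in\Phi$ exactly when $\sum_{j\in D}a_j=2t$, a condition that does not involve $x$. So every $x$ has the same number of partners, and $x$ is uniform on $\Phi$. Now condition on $E=\{j:x_j\neq x'_j\}$ and on $t_1=\sum_{j\in E}x_ja_j$. Since $E$ is flippable, $\sum_{j\in E}a_j=2t_1$. Hence $E$ is flippable at every point of
\[
\Phi(E,t_1)\times\Phi(D\setminus E,\,t-t_1),
\]
and each of these points belongs to exactly one pair with the given $E$ and $t_1$. The conditional law of $x$ is therefore uniform on this product.

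Both $E$ and $D\setminus E$ are smaller than $D$, so by induction this law is a mixture of uniform laws on products of two cubes. The remainder of the first cube is flippable, because $E$ and the sets $B_l$ are, and so it is empty. The product is therefore a cube in $\Phi$.
\end{proof}

Now let $x\sim\mu_b$ and $y\sim\mu_{b'}$ be independent, with the same fields. Condition on $x+y$, and let $D=\{j:x_j\ne y_j\}$. The weight $e^{h\cdot(x+y)}$ is now constant, and $Ay=b'$ follows from $Ax=b$. So the restriction of $x$ to $D$ is uniform on some $\Phi(D,t)$. Also $x-y$ equals $2x-1$ on $D$ and vanishes elsewhere. Choosing a cube by Lemma~\ref{lem:cube}, we obtain
\begin{equation}\label{eq:switch}
x-y=u+\epsilon_1g_1+\dots+\epsilon_kg_k .
\end{equation}
Here $u$ is reduced with $Au=b-b'$, and each $g_l$ is a move that is a difference of two points of $F_b$. Given $u,g_1,\dots,g_k$, the $\epsilon_l$ are independent uniform signs. If $b=b'$, then $u=0$. Averaging over the signs gives the two identities we need:
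\begin{align}
Z_b(h+\ii\theta)\,\overline{Z_{b'}(h+\ii\theta)}&=Z_b(h)Z_{b'}(h)\;\E\Big[e^{\ii\theta\cdot u}\prod_{l=1}^k\cos(\theta\cdot g_l)\Big],\label{eq:cos}\\
q(b)-q(b')&=\E\, u .\label{eq:mean}
\end{align}

For a single constraint, the vectors in \eqref{eq:switch} are short. This is due to Lambert \cite{Lam}, and we recall the proof in the Appendix.

\begin{lemma}\label{lem:lambert}
Let $A$ be the single row $w$, with $1\le w_j\le\Delta$. A move has at most $\Delta$ entries of each sign. A reduced $u$ with $w\cdot u=d\ge0$ has at most $\max(d,\Delta)$ positive entries and at most $\Delta$ negative entries.
\end{lemma}

\section{Zeros of the Partition Function}\label{sec:zeros}

We first locate the zeros of an arbitrary finite instance up to a factor of two. We then show that this factor disappears in the large $W$ limit.

\subsection{Finite Instances}

An \emph{edge vector} of $F_b$ is a difference of two adjacent vertices of its convex hull. For $x,y\in F_b$, the difference $x-y$ is an edge vector exactly when it is a move (compare \cite{MT}). Indeed, if it is a move, then the smallest face of $[0,1]^N$ containing $x$ and $y$ contains no other point of $F_b$. If it has a proper nonzero part $g'\in\ker A$, then $x-g'$ and $y+g'$ are two other points of $F_b$ with the same midpoint.

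Suppose that $|\theta\cdot g|\le\pi/2$ for every edge vector $g$, and take $b'=b$ in \eqref{eq:cos}. Then $u=0$ and no cosine is negative. On the event $x=y$, which has probability $Z_b(2h)/Z_b(h)^2$, the product is empty and equals $1$. Hence $|Z_b(h+\ii\theta)|^2\ge Z_b(2h)$.

For the converse, let $g=x-y$ be an edge vector with $|\theta\cdot g|=\pi$. Let $h^\lambda_j=0$ on the support of $g$ and $h^\lambda_j=\lambda(2y_j-1)$ elsewhere, and put $\zeta=h^\lambda+\ii\theta+sg/\|g\|_1$ with $s\in\C$. Every point of $F_b$ other than $x$ and $y$ differs from $y$ somewhere outside the support of $g$. So, as $\lambda\to\infty$, the function $e^{-\zeta\cdot y}Z_b(\zeta)$ converges to $1-e^{s}$, locally uniformly in $s$. By Hurwitz's theorem it has zeros $s\to0$. We have proved the following.

\begin{theorem}\label{thm:LY}
Let $A$ be any integer matrix and let $b$ be feasible.
\begin{enumerate}
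\item If $|\theta\cdot g|\le\pi/2$ for all edge vectors $g$ of $F_b$, then $|Z_b(h+\ii\theta)|^2\ge Z_b(2h)>0$ for all real $h$.
\item If $|\theta\cdot g|=\pi$ for some edge vector $g$, then $Z_b$ has zeros whose imaginary parts converge to $\theta$.
\end{enumerate}
In particular, suppose $|F_b|\ge2$ and let $\ell=\max_g\|g\|_1$. The largest $\alpha$ such that $Z_b$ has no zeros with $\|\theta\|_\infty<\alpha$ satisfies
\[
\frac{\pi}{2\ell}\le\alpha\le\frac{\pi}{\ell}.
\]
\end{theorem}

The upper bound comes from taking $\theta=\pi g/\ell$ for a longest edge $g$.

For a knapsack equation, Lemma~\ref{lem:lambert} gives $\ell\le2\Delta$. There are then no zeros with $\|\theta\|_\infty\le\pi/(4\Delta)$, whatever $N$, $b$ and $h$ may be. For $m$ equations with entries at most $\Delta$ in absolute value, $\ell\le(2m\Delta+1)^m$ \cite{EHK}. The number of equations need not be bounded. For example, among 0-1 matrices with $r$ rows and prescribed row and column sums, the moves are alternating cycles. Thus $\ell\le2r$ for any number of columns.

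The theorem also controls fluctuations. Michelen and Sahasrabudhe \cite{MS} consider a variable on $\{0,\dots,n\}$ with standard deviation $\sigma>0$ whose generating polynomial has no roots with $|\arg|<\delta$. They show that, once standardized, it is within Kolmogorov distance $O(1/(\delta\sigma))$ of a Gaussian. For integer $v$, we conclude that the total value $v\cdot x$ under $\mu_b$ is Gaussian up to an error $O(\max_g|v\cdot g|/\sigma)$, at every temperature and with an absolute constant.

\subsection{Large $W$ Limit}

We now replace each item by $k$ copies and $b$ by $kb$. We assume that the instance is nondegenerate: the columns of $A$ generate $\Z^m$, and $b=Ap^0$ is an integer vector with $p^0\in(0,1)^N$. For any $\tau\in\C^m$, the partition function of the enlarged instance is
\begin{equation}\label{eq:int}
Z^{(k)}(\zeta)=\frac1{(2\pi)^m}\int_{[-\pi,\pi]^m}e^{kF(\tau+\ii t)}\,dt,\qquad F(\tau)=-b\cdot\tau+\sum_j\ln\big(1+e^{\zeta_j+a_j\cdot\tau}\big).
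\end{equation}
Suppose that there is a $\Lambda$ with $|\theta\cdot c|\le\Lambda<\pi$ for all circuits $c$ of $A$. Write
\[
\xi_j=\zeta_j+a_j\cdot\tau,\qquad \varphi_j=\im\xi_j,\qquad p_j=\frac{e^{\xi_j}}{1+e^{\xi_j}}.
\]
We call $\tau$ a \emph{principal saddle} if $Ap=b$ and all $|\varphi_j|<\pi$. We show first that a principal saddle dominates \eqref{eq:int}, and then that one exists.

At a principal saddle, $\im p_j=J_j\sin\varphi_j$, where $J_j=|e^{\xi_j}|/|1+e^{\xi_j}|^2>0$. Since $b$ is real, $\im p\in\ker A$. Take a conformal decomposition $\im p=\sum_c\gamma_c\,c$. Each circuit in it has the signs of $\varphi$, so
\begin{equation}\label{eq:ring}
\sum_j|c_j||\varphi_j|=c\cdot\varphi=c\cdot\theta\le\Lambda .
\end{equation}
In particular all $|\varphi_j|\le\Lambda$. Put $\delta_j=a_j\cdot t$ and $f_\gamma(\delta)=(\cos\gamma-\cos(\gamma+\delta))/\sin\gamma$. Applying $\ln X\le X-1$ to each ratio $|1+e^{\xi_j+\ii\delta_j}|^2/|1+e^{\xi_j}|^2$, we find
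\begin{align*}
\re F(\tau)-\re F(\tau+\ii t)&\ge\sum_jJ_j\big(\cos\varphi_j-\cos(\varphi_j+\delta_j)\big)\\
&=\sum_{j:\,\varphi_j=0}J_j(1-\cos\delta_j)+\sum_c\gamma_c\sum_{j:\,c_j\neq0}|c_j|\,f_{|\varphi_j|}(\delta_j\sgn c_j).
\end{align*}
The last sum is handled by the following inequality, which is proved in the Appendix.

\begin{lemma}\label{lem:angle}
Let $\gamma_1,\dots,\gamma_n>0$ have sum less than $\pi$. There is an $\varepsilon>0$ such that $\sum_lf_{\gamma_l}(\delta_l)\ge\varepsilon\sum_l(1-\cos\delta_l)$ for all real $\delta_l$ with sum zero.
\end{lemma}

We apply it to each circuit, listing item $j$ a total of $|c_j|$ times. Its hypotheses hold by \eqref{eq:ring} and because $c\cdot\delta=0$. For some $\varepsilon'>0$ we obtain
\begin{equation}\label{eq:dom}
\re F(\tau)-\re F(\tau+\ii t)\ge\varepsilon'\sum_j(1-\cos a_j\cdot t).
\end{equation}
The columns generate $\Z^m$, so $t=0$ is the only maximum of the modulus of the integrand on the torus. Expanding \eqref{eq:dom} to second order shows that the Hessian $H=A\,\mathrm{diag}(p_j(1-p_j))A^{\mathsf T}$ has positive definite real part. In particular, $H$ is invertible.

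To find a principal saddle, we move the fields along $h+\ii s\theta$ for $s\in[0,1]$. At $s=0$, the function $F$ is convex and coercive on $\R^m$, and its minimum is a principal saddle. The set of $s$ for which one exists is open by the implicit function theorem.

This set is also closed. Along a sequence of principal saddles we have $|\varphi_j|\le\Lambda$, so $\im\tau$ and $p$ stay bounded. Suppose that $\re\tau$ escaped to infinity in a direction $\omega$. Then $p_j\to1$ where $a_j\cdot\omega>0$ and $p_j\to0$ where $a_j\cdot\omega<0$. This gives $\omega\cdot b=\sum_j\max(a_j\cdot\omega,0)$, which contradicts $b=Ap^0$. So a subsequence converges, and its limit is a principal saddle.

Laplace's method now applies to \eqref{eq:int}. A unique nondegenerate maximum on the torus persists under small changes of $\zeta$, so the estimate is locally uniform.

\begin{theorem}\label{thm:limit}
Let the columns of $A$ generate $\Z^m$, and let $b\in\Z^m\cap A(0,1)^N$. If $|\theta\cdot c|<\pi$ for all circuits $c$ of $A$, then for every real $h$ there is a principal saddle $\tau$, and
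\[
Z^{(k)}(\zeta)=(1+o(1))\,\frac{e^{kF(\tau)}}{\sqrt{\det(2\pi kH)}}\qquad(k\to\infty)
\]
uniformly in a neighborhood of $\zeta=h+\ii\theta$. In particular, this neighborhood contains no zeros for large $k$.
\end{theorem}

As a check, take $A=(1,1)$ and $b=1$. Then $Z^{(k)}$ is proportional to $\sum_n\binom kn^2e^{n(\zeta_1-\zeta_2)}$. This is a transform of the Legendre polynomial, and all its roots in $e^{\zeta_1-\zeta_2}$ are negative. The constant $\pi$ therefore cannot be increased.

\section{Error of the Saddle-Point Solution to the Knapsack Problem}\label{sec:KP}

In this section $A$ is the single row $w$, with integer entries $1\le w_j\le\Delta$, and $h$ is any real vector. We prescribe the total weight first, and then return to a weight limit.

We will use one identity several times. Let $y_1,\dots,y_N$ be independent Bernoulli variables with means $p_j\in(0,1)$. Write $\sigma_j^2=p_j(1-p_j)$, $S=w\cdot y$ and $S_j=S-w_jy_j$. For a threshold $M$, let $\mathcal J_j$ be the event $M-w_j<S_j\le M$, on which item $j$ decides whether $S\le M$. If $Y$ is a function of the coordinates other than $y_j$, then averaging over $y_j$ gives
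\begin{equation}\label{eq:stein}
\E\big[(y_j-p_j)\,Y;\ S\le M\big]=-\sigma_j^2\,\E[Y;\ \mathcal J_j].
\end{equation}

\subsection{Prescribed Total Weight}

Let $b$ be feasible. If $0<b<\sum_jw_j$, define
\[
p_j(b)=\frac{z^{w_j}e^{h_j}}{1+z^{w_j}e^{h_j}},\qquad\text{where $z>0$ is fixed by } w\cdot p(b)=b.
\]
For $b=0$ and $b=\sum_jw_j$, let $p(b)$ be the only point of $F_b$. There is no error in these two cases, so we exclude them. Write $p=p(b)$ and $q=q(b)$. We will show that every set $I$ of items satisfies
\begin{equation}\label{eq:onesided}
\sum_{i\in I}(p_i-q_i)\le2\Delta .
\end{equation}

Take $y$ with means $p$, and set $M=b+\Delta-1$. For $i\ne j$, we can evaluate $\E[(y_i-p_i)(y_j-p_j);\,S\le M]$ by \eqref{eq:stein} in two ways. This gives
\[
\sigma_i^2\,\E[y_j-p_j;\ \mathcal J_i]=\sigma_j^2\,\E[y_i-p_i;\ \mathcal J_j].
\]
Multiplying by $w_j$, and summing over $i\in I$ and $j\ne i$, we obtain
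\begin{equation}\label{eq:double}
\sum_{i\in I}\sigma_i^2\,\E\big[S_i-b+w_ip_i;\ \mathcal J_i\big]=\sum_jw_j\sigma_j^2\,\E\Big[\sum_{i\in I\setminus\{j\}}(y_i-p_i);\ \mathcal J_j\Big].
\end{equation}
On $\mathcal J_i$ we have $S_i\ge M-w_i+1\ge b$. So the left side of \eqref{eq:double} is nonnegative.

Suppose first that every $\mathcal J_j$ has probability zero. Then no change of a single item affects the event $S\le M$. The event holds at $y=0$, so it always holds, and $\sum_jw_j\le M$. Therefore
\[
\sum_{i\in I}(p_i-q_i)\le\sum_jw_j(1-q_j)=\sum_jw_j-b\le\Delta-1.
\]

Otherwise, the right side of \eqref{eq:double} is a positive combination of conditional expectations given events $S_j=t$, and one of them must be nonnegative. So there are an item $j$ and an integer $t\in[b,\,b+\Delta-1]$ with $\Prob(S_j=t)>0$ and
\[
\E\Big[\sum_{i\in I\setminus\{j\}}y_i\ \Big|\ S_j=t\Big]\ge\sum_{i\in I\setminus\{j\}}p_i .
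\]
This conditional law is the Gibbs measure of the instance without item $j$, at total weight $t$. Under $\mu_b$, and given $x_j$, the other items follow the Gibbs measure of the same instance at total weight $t'=b-w_jx_j$. Since $0\le t-t'\le2\Delta-1$, equation \eqref{eq:mean} and Lemma~\ref{lem:lambert} apply. They show that the mean number of selected items of $I\setminus\{j\}$ at $t$ exceeds the mean number at $t'$ by at most $2\Delta-1$. Hence $\sum_{i\in I\setminus\{j\}}(p_i-q_i)\le2\Delta-1$. Item $j$ contributes at most $1$, which proves \eqref{eq:onesided}.

Replacing $x$, $h$ and $b$ by $1-x$, $-h$ and $\sum_jw_j-b$ turns $p$ and $q$ into $1-p$ and $1-q$. So \eqref{eq:onesided} also holds with $p$ and $q$ exchanged, and we can add the two bounds.

\begin{theorem}\label{thm:eq}
For integer weights $1\le w_j\le\Delta$, any real fields and any feasible total weight $b$,
\[
\|q(b)-p(b)\|_1\le4\Delta .
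\]
\end{theorem}

\subsection{Weight Limit}

We now turn to the partition function of \cite{Wil}, which is $Z(\zeta)=\sum_{s\le W}Z_s(\zeta)$. We write $\langle\cdot\rangle$ for its Gibbs average at the fields $h$. Let $z_0$ and $p$ solve \eqref{eq:saddle}, and put
\[
\kappa=\frac{z_0}{1-z_0},\qquad L=\Delta+\frac1{1-z_0},\qquad \varepsilon=-\ln z_0\ge1-z_0 .
\]
The Gibbs measure is a mixture of the measures $\mu_s$, so we first need to know which total weights occur.

Take $y$ with means $p$. Then $\E S=W-\kappa$, and we set $R=\E S-S$. The Gibbs law of $w\cdot x$ is the law of $S$ reweighted by $e^{-\varepsilon R}\,\mathbf 1(R\ge-\kappa)$. We smooth $S$ by the zero-bias transform of Goldstein and Reinert \cite{GR}. Choose an item $j$ with probability $w_j^2\sigma_j^2/\mathrm{Var}\,S$, and let $S^*=S_j+Uw_j$, where $U$ is uniform on $[0,1]$. Then $|S^*-S|\le\Delta$. By \eqref{eq:stein} with $Y=1$, the density of $S^*$ at $M$ is
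\[
\frac{1}{\mathrm{Var}\,S}\sum_jw_j\sigma_j^2\,\Prob(\mathcal J_j)=\frac{\E[R;\ S\le M]}{\mathrm{Var}\,S},
\]
which is nondecreasing for $M\le\E S$. So $R^*=\E S-S^*$ has a density $\rho$ that is nonincreasing on $[0,\infty)$. For $r\ge0$ it follows that
\begin{align*}
\E\big[e^{-\varepsilon R};\,R\ge4\Delta+r\big]&\le\int_{3\Delta+r}^\infty e^{-\varepsilon(t-\Delta)}\rho(t)\,dt\\
&\le e^{-\varepsilon r}\int_\Delta^\infty e^{-\varepsilon(t+\Delta)}\rho(t)\,dt\le e^{-\varepsilon r}\,\E\big[e^{-\varepsilon R};\,R\ge0\big].
\end{align*}
The last expectation is at most the normalizing constant of the reweighted law. Under the Gibbs measure, the deficit $R=W-\kappa-w\cdot x$ therefore satisfies
\begin{equation}\label{eq:tail}
-\kappa\le R\preceq4\Delta+\frac{X}{1-z_0},
\end{equation}
where $X$ is exponential with mean $1$ and $\preceq$ denotes stochastic domination.

The occupancies follow at once. For a feasible $s$, all entries of $p(s)-p$ have the same sign, and so $\|p(s)-p\|_1\le|s-\E S|$. By Theorem~\ref{thm:eq} and \eqref{eq:tail},
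\[
\|\langle x\rangle-p\|_1\le4\Delta+\langle|R|\rangle\le8\Delta+\frac{2}{1-z_0}.
\]

For the zeros, we show that the terms of $Z$ cannot cancel. Let $s$ and $s'$ be feasible with $|s-s'|\le\Delta$. By Lemma~\ref{lem:lambert}, each of the vectors $u$ and $g_l$ in \eqref{eq:cos} has at most $2\Delta$ nonzero entries. For $\|\theta\|_\infty\le\pi/(4\Delta)$, Theorem~\ref{thm:LY} and \eqref{eq:cos} then show that $Z_s$ and $Z_{s'}$ are nonzero and that $\re(Z_s/Z_{s'})\ge0$.

Let $\eta\in\C^N$ be nonzero with $\|\eta\|_\infty\le1/(100L)$, and put $\delta=4\Delta\|\eta\|_\infty/\pi<1/2$. The function $f(\omega)=(Z_s/Z_{s'})(h+\omega\eta/\delta)$ is holomorphic on the unit disc, has nonnegative real part, and is positive at $0$. By Schwarz's lemma, $f(\delta)/f(0)=(1+\omega')/(1-\omega')$ for some $|\omega'|\le\delta$. Thus $f(\delta)/f(0)=e^{\chi}$, where
\[
|\chi|\le2\,\mathrm{artanh}\,\delta\le3\delta\le4\Delta\|\eta\|_\infty .
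\]

Let $s_0$ be the largest feasible total weight not exceeding $W$. Consecutive feasible weights differ by at most $\Delta$. So any feasible $s\le W$ is joined to $s_0$ by an increasing chain of feasible weights with steps at most $\Delta$. In a shortest such chain, any two consecutive steps cover more than $\Delta$, so there are at most $1+2(W-s)/\Delta$ steps. Multiplying along the chain gives
\[
\frac{Z(h+\eta)}{Z(h)}=\frac{Z_{s_0}(h+\eta)}{Z_{s_0}(h)}\,\big\langle e^{\chi(w\cdot x)}\big\rangle,\qquad|\chi(s)|\le4\|\eta\|_\infty\big(\Delta+2(W-s)\big).
\]
By \eqref{eq:tail}, $\Delta+2(W-w\cdot x)\preceq9L+2LX$, and hence $|\chi|\preceq0.36+0.08X$. Therefore
\[
\big|\langle e^{\chi}\rangle-1\big|\le\langle e^{|\chi|}\rangle-1\le\frac{e^{0.36}}{0.92}-1<1,
\]
and $Z(h+\eta)\ne0$. We record the two conclusions together.

\begin{theorem}\label{thm:ineq}
Consider a KP with integer weights $1\le w_j\le\Delta$, a weight limit $W>0$ and any real fields $h$. Let $z_0$ and $p$ solve \eqref{eq:saddle}, and let $L=\Delta+1/(1-z_0)$. Then
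\[
\sum_j\big|\langle x_j\rangle-p_j\big|\le8\Delta+\frac2{1-z_0}\le8L,
\]
and $Z(h+\eta)\ne0$ for all $\eta\in\C^N$ with $\|\eta\|_\infty\le1/(100L)$.
\end{theorem}

The theorem is informative when the weight limit binds. For example, suppose that the values are nonnegative and that $W\le(\frac12-\delta)\sum_jw_j$ with $\delta>0$. Every $p_j$ is at least $z_0^\Delta/(1+z_0^\Delta)$, so \eqref{eq:saddle} gives $z_0^\Delta\le1-2\delta$. Hence $1/(1-z_0)\le\Delta/(2\delta)$, and $L=O(\Delta/\delta)$ at \emph{every} temperature.

If the values are positive and $W<\sum_jw_j$, then \eqref{eq:saddle} forces $z_0\to0$ as $T\to0$. If the ratios $v_j/w_j$ are also distinct, then $p$ tends to the fractional greedy solution. In this limit, Theorem~\ref{thm:ineq} says that the average of the optimal solutions is within $8\Delta+2$ of the greedy solution, which is the order of the proximity bound in \cite{EW}.

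\subsection{Difficult Instances}

Four instances show what cannot be improved.

\begin{itemize}
\item \textbf{Parity instance.} Take $n$ items of weight $2$ and value $3$, one item of weight $1$ and value $1$, and an odd $W<2n$. The light item belongs to every optimal solution, but its $p_j$ tends to $0$ as $T\to0$. So the error term $O(w_j/W)$ for individual items, given in \cite{Wil}, does not hold uniformly in $T$. The uniform statement concerns the sum over items.

\item \textbf{Coprime instance.} Let $\Delta\ge2$ and $W=b=(\Delta-1)^2$. Take $\Delta-1$ light items of weight $\Delta-1$ and value $\Delta(\Delta-1)$, and $\Delta-1$ heavy items of weight $\Delta$ and value $\Delta^2+1$. The set of light items is the only solution of weight exactly $W$, and it is the only optimum. As $T\to0$, the saddle point fills the knapsack with heavy items alone, and the total error tends to $2\Delta-3+1/\Delta$. So the constant $4$ in Theorem~\ref{thm:eq} cannot be lowered below $2$. Since $z_0\to0$, the error bound in Theorem~\ref{thm:ineq} also needs its term $\Delta$.

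\item \textbf{Two-state instance.} Take $\Delta$ items of weight $1$, one item of weight $\Delta$, $W=\Delta$ and $v=w$. As $T\to0$ we have $z_0\to0$, and two states that differ in $\Delta+1$ items dominate $Z$. As in the proof of Theorem~\ref{thm:LY}, there are zeros with $\|\eta\|_\infty\to\pi/(\Delta+1)$.

\item \textbf{Critical instance.} Take unit weights, $h=0$ and $W=N/2$. Then $\kappa\sim1/(1-z_0)\sim\sqrt N/2$, while the true mean of $W-w\cdot x$ is asymptotic to $\sqrt{2/\pi}\,\sqrt N/2$. The total error is therefore of order $L$. With all fields equal to $2\omega/\sqrt N$, the function $2^{-N}e^{-\omega\sqrt N}Z$ converges locally uniformly to $\frac12e^{\omega^2/2}\,\mathrm{erfc}(\omega/\sqrt2)$, which has complex zeros. So $Z$ has zeros at distance $O(1/L)$, and both conclusions of Theorem~\ref{thm:ineq} need the term $1/(1-z_0)$.
\end{itemize}

\section{Greedy Solution as a Uniform Limit for Several Constraints}\label{sec:general}

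We now allow any number of equations, and we assume that $A$ has no zero column, since such an item decouples from the rest. For a feasible $b$, let $p$ be the maximizer of the strictly concave function
\begin{equation}\label{eq:maxent}
h\cdot p-\sum_j\big(p_j\ln p_j+(1-p_j)\ln(1-p_j)\big)\qquad\text{over }\{p\in[0,1]^N:Ap=b\}.
\end{equation}
When all $p_j\in(0,1)$, Lagrange's conditions identify $p$ with the occupancies at the real saddle point of \eqref{eq:int}. Our goal is to bound $\|q(b)-p\|_1$.

Items with the same column form a \emph{type}. Let $K$ be the number of types, and let $\hat A$ be the $m\times K$ matrix of distinct columns. Let $G$ be the largest $\ell_1$ norm of a circuit of $\hat A$, with $G=0$ if there is none. For $d\in\R^N$, let $\hat d\in\R^K$ list the sums of $d$ over the types, so that $Ad=\hat A\hat d$. We say that $d'$ lies \emph{below} $d$ if each entry of $d'$ is between $0$ and the corresponding entry of $d$. We need the following version of the proximity argument of \cite{CGST}, which is proved in the Appendix.

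\begin{lemma}\label{lem:circuit}
Let $U,V\in\R^K$ satisfy $\hat AU=\hat AV$ and $\|V\|_\infty\le\rho$. If no circuit of $\hat A$ lies below $U$, then $\|U\|_1\le K((1+\rho)G+\rho)$.
\end{lemma}

We begin by choosing a convenient tilt. Maximize $\sum_s\alpha_s\ln Z_s(h)$ over probability distributions $\alpha$ on the feasible $s$ that have mean $b$. By linear programming duality, there is a $\tau\in\R^m$ such that every $s$ with $\alpha_s>0$ maximizes $\ln Z_s(h)+\tau\cdot s$. Let $y$ have independent Bernoulli entries with means $r_j=1/(1+e^{-h_j-\tau\cdot a_j})$. Given $Ay=s$, the law of $y$ is $\mu_s$. Moreover, every $s$ with $\alpha_s>0$ is a mode of $Ay$.

Next we show that $q(s)$ is close to $r$ at any mode $s$. This is an analog of Darroch's rule \cite{Dar}. Fix a type $a$, and let $I$ be the set of items of this type with $q_j(s)>r_j$. For $j\in I$, put $\pi_n=\Prob(Ay-y_ja=s-na)$. The inequality $q_j(s)>r_j$ means that $\pi_1>\pi_0$. In particular, $s-a$ is feasible. Since $s$ is a mode,
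\[
(1-r_j)\pi_0+r_j\pi_1\ge(1-r_j)\pi_1+r_j\pi_2,
\]
which forces $\pi_2<\pi_1$. This in turn means that $q_j(s-a)<r_j$. By \eqref{eq:mean},
\[
\sum_{j\in I}\big(q_j(s)-r_j\big)\le\sum_{j\in I}\big(q_j(s)-q_j(s-a)\big)=\E\sum_{j\in I}u_j,
\]
where $u$ is reduced and $Au=a$. If $u_j=1$ for some $j\in I$, then $u-e_j$ is a part of $u$ in $\ker A$, so $u=e_j$. The right side is therefore at most $1$. Replacing $x$ by $1-x$ gives the same bound for the items with $q_j(s)<r_j$. Hence
\begin{equation}\label{eq:mode}
\|q(s)-r\|_1\le2K,\qquad\|\hat q(s)-\hat r\|_\infty\le1 .
\end{equation}

It remains to pass from the modes to $b$. Let $\bar q=\sum_s\alpha_sq(s)$. Then $A\bar q=b$, and by \eqref{eq:mode} the type sums of $\bar q-r$ lie in $[-1,1]$.

Fix $s$ with $\alpha_s>0$. By \eqref{eq:mean}, $q(b)-q(s)$ is an average of reduced vectors $u$ with $Au=A(\bar q-q(s))$. A reduced $u$ cannot take both signs on one type, so $\|u\|_1=\|\hat u\|_1$. A circuit below $\hat u$ would lift to a nonzero part of $u$ in $\ker A$, so there is none. Lemma~\ref{lem:circuit} with $\rho=2$ gives
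\begin{equation}\label{eq:disc}
\|q(b)-q(s)\|_1\le K(3G+2).
\end{equation}

Finally, add $\tau\cdot Ap$ to the function in \eqref{eq:maxent}, and call the result $\Psi$. Then $r$ is the unique maximizer of $\Psi$ on $[0,1]^N$, and $p$ is its unique maximizer subject to $Ap=b$. Suppose that a nonzero real $d'\in\ker A$ lay below $d=p-r$. Concavity in each coordinate would give $\Psi(p-d')+\Psi(r+d')\ge\Psi(p)+\Psi(r)$, which contradicts both maximality statements. As before, it follows that $\|d\|_1=\|\hat d\|_1$ and that no circuit lies below $\hat d$. Since $Ad=A(\bar q-r)$, Lemma~\ref{lem:circuit} with $\rho=1$ gives
\begin{equation}\label{eq:cont}
\|p-r\|_1\le K(2G+1).
\end{equation}
Adding \eqref{eq:mode}, \eqref{eq:disc} and \eqref{eq:cont} proves our last result.

\begin{theorem}\label{thm:general}
Let $A$ be an integer matrix with no zero column, with $K$ distinct columns whose circuits have $\ell_1$ norm at most $G$. For all real fields and all feasible $b$, the maximizer $p$ of \eqref{eq:maxent} satisfies
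\[
\|q(b)-p\|_1\le5K(G+1).
\]
\end{theorem}

Suppose that $A$ has $m$ rows and entries at most $\Delta$ in absolute value. Then $K\le(2\Delta+1)^m$, and Cramer's rule with Hadamard's inequality gives $G\le(m+1)m^{m/2}\Delta^m$. The bound thus depends only on $m$ and $\Delta$.

Now put $h=v/T$ and let $T\to0$. The vector $q(b)$ tends to the average of the optimal integer solutions, which are the solutions that dynamic programming finds. Every limit point of $p$ is optimal for the linear relaxation, which is the counterpart of the greedy rule for several constraints. For fixed $m$ and $\Delta$, Theorem~\ref{thm:general} says that $q(b)$ and $p$ differ by $O(1/N)$ per item on average, uniformly along the whole cooling path.

\section{Discussion}

The steepest descent calculation of \cite{Wil} treats the items as independent once a common price per unit weight has been set. We have found that, with the total weight prescribed, this picture misplaces only $O(\Delta)$ items in total at any temperature. Both this bound and the absence of zeros come from \eqref{eq:switch}: two replicas differ by independent moves, and the moves are short. Three questions remain.

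The first is whether $\pi/2$ can be replaced by any constant below $\pi$ in Theorem~\ref{thm:LY}. We have not been able to prove this, although Theorem~\ref{thm:limit} supports it. Section~\ref{sec:replica} and the proof of Theorem~\ref{thm:LY} use only that the columns lie in an abelian group, so they apply to equations modulo $2$. In the high-temperature expansion of the Ising model, a move involves at most two of the variables $\tanh h_j$. Our argument then gives half of the angle in the theorem of Lee and Yang, and a positive answer for all groups would contain their theorem.

The second concerns the size of the bound in Theorem~\ref{thm:general}. For fixed $m$ it is $O(\Delta^{2m})$, whereas the zero-temperature bound of \cite{EW} is $O(\Delta^m)$. Theorem~\ref{thm:eq} closes this gap only for one constraint with positive weights.

The third concerns several inequality constraints. The argument for Theorem~\ref{thm:ineq} needs the tail bound \eqref{eq:tail}, which we have proved only for a single constraint.

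\section{Conclusions}

Every system of linear equations in 0-1 variables satisfies a Lee--Yang theorem, with an angle that its longest edge determines up to a factor of two. With a fixed number of equations and bounded coefficients, the saddle-point occupancies have bounded total error at all temperatures. For the KP with a weight limit, the quantity $\Delta+1/(1-z_0)$ controls both the error and the zeros.

\appendix

\section{Three Elementary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lambert}]
Consider a list of nonzero integers with sum zero, in which no nonempty proper sublist has sum zero. Suppose that it has $n$ positive terms and that its negative terms are at most $M$ in absolute value. We claim that $n\le M$.

Order the positive terms, and order the absolute values of the negative terms. For $k=0,\dots,n-1$, take the sum of the first $k$ positive terms and subtract it from the smallest prefix sum of the second sequence that is at least as large. The difference lies in $\{0,\dots,M-1\}$. If $n>M$, two of these differences coincide. The terms between the corresponding prefixes then form a nonempty sublist with sum zero that omits the last positive term. This proves the claim, and the same holds with the signs exchanged.

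For a move $g$, apply the claim to the nonzero numbers $g_jw_j$. For a reduced $u$ with $d=0$, we have $u=0$. If $d>0$, append $-d$ to the nonzero numbers $u_jw_j$. This list has no nonempty proper sublist with sum zero, because such a sublist or its complement would avoid the appended term. So the claim applies again.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
The inequality is related to the polygon inequality of Lenhard \cite{Len}. We first show that
\begin{equation}\label{eq:sub}
f_\gamma(\delta)+f_{\gamma'}(\delta')\ge f_{\gamma+\gamma'}(\delta+\delta')\qquad\text{when }\gamma,\gamma'>0,\ \gamma+\gamma'<\pi .
\end{equation}
Put $a=1/\sin\gamma$, $a'=1/\sin\gamma'$ and $\Gamma=\gamma+\gamma'$. The number
\[
C=ae^{\ii\gamma}+a'e^{-\ii\gamma'}=\cot\gamma+\cot\gamma'=aa'\sin\Gamma
\]
is positive, and $C^2=a^2+a'^2+2aa'\cos\Gamma$. Let
\[
Q=\big|ae^{\ii(\gamma+\delta)}+a'e^{-\ii(\gamma'+\delta')}\big|^2=a^2+a'^2+2aa'\cos(\Gamma+\delta+\delta').
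\]
Then
\[
a\cos(\gamma+\delta)+a'\cos(\gamma'+\delta')\le\sqrt Q\le C+\frac{Q-C^2}{2C}=C-f_\Gamma(\delta+\delta'),
\]
which is \eqref{eq:sub}.

Now choose $\gamma'_l>\gamma_l$ with $\sum_l\gamma_l'<\pi$. Since $f_\gamma(0)=0$, repeated use of \eqref{eq:sub} gives $\sum_lf_{\gamma'_l}(\delta_l)\ge0$. We have $f_\gamma(\delta)=(1-\cos\delta)\cot\gamma+\sin\delta$, so the lemma holds with $\varepsilon=\min_l(\cot\gamma_l-\cot\gamma'_l)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
Take a conformal decomposition $U-V=\sum_c\gamma_c\,c$ into at most $K$ circuits. A circuit $c$ in it does not lie below $U$, so it has an entry $c_a\ne0$ with $U_a\sgn c_a<|c_a|$. Then
\[
\gamma_c|c_a|\le(U_a-V_a)\sgn c_a<|c_a|+\rho .
\]
Since $|c_a|\ge1$, we get $\gamma_c<1+\rho$. Hence $\|U-V\|_1\le K(1+\rho)G$, and $\|V\|_1\le K\rho$ completes the proof.
\end{proof}

\end{document}
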